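# Polynomial-Time Classical Simulation of Planar Tree Tensor and Convolutional Quantum Neural Networks with Shallow Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree tensor and convolutional quantum neural networks (QNNs) are studied because they can avoid vanishing gradients, in the hope that training them leads to a quantum speed-up. On a square grid of $n$ qubits, direct contraction of these networks takes time $2^{O(\sqrt n)}$. We give a deterministic classical algorithm that estimates their output to additive error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$, for every value of the parameters. We assume that classical data are encoded by a constant-depth local circuit on the grid, that each scale of the network has constant depth and local gates, and that one qubit is read out. The gates may be arbitrary channels. It follows that the training and prediction of such models can be emulated classically with polynomial overhead, for any initialization and optimizer. The degree of the polynomial is a large constant.

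## 1 Introduction

Deep random quantum circuits have exponentially small gradients [2]. Hierarchical circuits, which discard a fixed fraction of the qubits at each scale, are a standard remedy. They include the tree tensor QNN (TT-QNN) [3] and the quantum convolutional neural network (QCNN) [4]. Zhang, Hsieh, Liu and Tao [1] proved an inverse-polynomial lower bound on the mean squared gradient of the TT-QNN, up to a factor that depends on the input state. They combined this network with a shallow encoding circuit to classify images. Pesah et al. [5] proved a gradient bound for QCNNs.

These guarantees are meant to make a quantum speed-up reachable. This raises the question whether a shallow encoder followed by a hierarchical classifier can compute anything that is classically hard. On a line it cannot, because the circuit has small treewidth [6]. On a square grid, the natural layout for images, the treewidth is of order $\sqrt n$. Randomly initialized networks can often still be simulated [8], but trained parameters are not random. We settle the question in the plane for all parameters.

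**Theorem 1.1 (Informal).** *Let $n$ qubits on a square grid be prepared by a known constant-depth local circuit. Let them be processed by a TT-QNN aligned with the grid, or by a two-dimensional QCNN of constant depth per scale. For every choice of the gates, the probability that the output qubit reads $0$ can be computed to additive error $\varepsilon$ in deterministic classical time $\mathrm{poly}(n,1/\varepsilon)$.*

The paper makes three contributions.

- We prove Theorem 1.1 for a general class of planar circuits. No randomness, noise, injectivity or gradient bound is assumed.
- We give a renormalization algorithm in which both the bond dimension and the total amplification of errors are polynomial over all $O(\log n)$ scales.
- We show that every adaptive training run of these models on classical data has an efficient classical emulation. They therefore offer no superpolynomial speed-up in this setting.

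Section 2 fixes notation and reviews earlier work. Section 3 presents the main theorem and the algorithm. Section 4 applies them to classification, and Section 5 concludes. The proofs for Section 3 are in the appendices.

## 2 Preliminary

### 2.1 Notations and Basic Facts

A *network* is a directed acyclic graph of gates. Each wire carries one qubit, and each gate is a channel from its incoming to its outgoing wires. State preparations and discards count as gates. The *degree* of a gate is its number of wires. One outgoing wire is left open as the output, and the objective function is $f=\frac12+\frac12\langle\sigma_3\rangle$.

We write $\mathcal A(M)$ for the operators on a set $M$ of wires, and $1$ for the identity. Pauli strings are orthonormal for the normalized trace. Averaging a state $\sigma_{AB}$ over Pauli conjugations on $B$ gives

$$\sigma_{AB}\le 4^{|B|}\,\sigma_A\otimes \frac{1}{2^{|B|}}. \tag{1}$$

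Each gate has a unitary dilation on its inputs and its own ancillas. The joint initial state of all ancillas is $|0\rangle$. For an operator $X$ on some wires, $\hat X$ denotes its Heisenberg pullback to the ancillas. It acts only on the ancillas of the ancestors of these wires. The map $X\mapsto\hat X$ is multiplicative on the wires that leave any set of gates closed under taking ancestors.

The letter $C$ denotes absolute constants.

### 2.2 Related Works

Cerezo et al. [7] argued that a proof of the absence of barren plateaus usually suggests a classical simulation. Angrisani et al. [8] proved this on average for locally scrambling ensembles, including many QCNNs. Their algorithm is quasi-polynomial at inverse-polynomial error, and they ask whether training can reach classically intractable parameters. Bermejo et al. [9] showed numerically that classical surrogates of QCNNs train well on standard benchmarks. These works also treat quantum input data, which we do not, but they give no worst-case guarantee.

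The closest worst-case result is due to Bravyi, Gosset and Movassagh [10]. They estimate the mean of a *product* observable on a constant-depth planar circuit in randomized polynomial time. They name observables that are not short sums of products as one remaining route to quantum advantage. Output probabilities of shallow circuits beyond the plane are treated in [11–13]. The observable measured by a hierarchical network need not be a short sum of products, and the circuit has logarithmic depth with gates at all length scales. The best published worst-case bound we know for it is the $2^{O(\sqrt n)}$ bound that follows from [6].

Our algorithm follows the pattern of the tensor renormalization group [14, 15]. Rigorous contraction guarantees in the plane usually need an extra hypothesis, such as strong injectivity [16]. We borrow several ideas:

- retaining small subspaces across scales, as in [17];
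- deriving low rank from causal separation, as in [11];
- cutting wires by Pauli expansions [18];
- measuring a polygon by a form of local feature size [19].

## 3 Classical Simulation of Quantum Neural Networks

### 3.1 Planar Networks and the Main Result

A *layout* of size $N\ge2$ assigns to each gate $g$ a closed axis-parallel square $B(g)\subset[0,N]^2$ of side at least $1$. We call this square the *receptive field* of $g$. We require $B(g)\subset B(g')$ whenever a wire runs from $g$ to $g'$.

A gate has *scale* $j$ if the side of its field lies in $[2^j,2^{j+1})$. The layout has *load* $\kappa\ge1$ if, for every point and every $j$, the gates of scale $j$ whose fields contain the point have total degree at most $\kappa$. The networks of Theorem 1.1 have $N=O(\sqrt n)$ and $\kappa=O(1)$, as shown in Section 4.

**Theorem 3.1.** *There is a deterministic algorithm that, given a network with a layout of size $N$ and load $\kappa$, and given $\varepsilon\in(0,1)$, computes $f$ to additive error $\varepsilon$ in time $(N^{\kappa}/\varepsilon)^{O(1)}$.*

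The algorithm cuts the plane into tiles, attaches a tensor to each tile, and merges tiles while compressing the tensors. The difficulty is that $O(\log N)$ exceptional wires appear near every corner, and summing over them costs a polynomial factor. Paying this factor at each of $O(\log N)$ levels would give only a quasi-polynomial bound.

Two devices prevent this. A special tiling makes every bond compressible at a fixed threshold, however the earlier errors are arranged. A negligible amount of added noise ensures that each error is multiplied by a polynomial only once.

### 3.2 A Hierarchy of Tilings

All polygons are simple, and consecutive sides may be collinear. For segments $e,e'$, put

$$J(e,e')=\int_e\frac{dx}{1+\operatorname{dist}(x,e')}.$$

The *cost* of a polygon is the maximum of $J(e,e')$ over its distinct sides.

For a side $e$, choose orthonormal coordinates $(u,y)$ with $e$ on $y=0$ and the polygon locally above it. Let $d_e(u)$ be the distance from $(u,0)$ to the other sides, in the maximum norm of these coordinates. We define four sets:

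- The *lower lens* of $e$ is $\{0\le y\le d_e(u)/20\}$.
- The *upper lens* of $e$ is $\{d_e(u)/20\le y\le d_e(u)/10\}$.
- The *lens* of $e$ is their union.
- The *roof* of $e$ is the graph of $d_e/10$.

A point in the lens of $e$ is at least nine times farther from every other side than from $e$. Hence different lenses meet only at corners. The polygon enclosed by the roofs is the *core*.

**Lemma 3.1.** *There are absolute constants $k_0,k_1$ such that one can construct, in time $N^{O(1)}$, polygonal tilings $\mathcal T_0,\dots,\mathcal T_h$ of $[-100N,100N]^2$, with $h=O(\log N)$ and the following properties.*

1. *Every tiling is side-to-side. Every tile has at most $k_0$ sides and cost $O(\log N)$.*
2. *$\mathcal T_0$ has one tile, and the tiles of $\mathcal T_h$ have diameter less than $1$.*
3. *For $k<h$, each tile of $\mathcal T_k$ is the union of at most $k_1$ tiles of $\mathcal T_{k+1}$, called its children. Its sides are unions of their sides.*
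4. *Each child lies in the core, in a lower lens or in an upper lens of its parent.*

The total number of tiles is $n_T=N^{O(1)}$. We call $k$ the *level* of the tiles and sides of $\mathcal T_k$.

Order the children of each tile with core children first, lower-lens children next and upper-lens children last. Order each level lexicographically. Of the two tiles at an interior side, the earlier is the *receiver* and the later is the *sender*. Subsides inherit this orientation. Let $\mathrm{In}(F)$ and $\mathrm{Out}(F)$ be the sides on which $F$ receives and sends. Sides on the outer boundary play no role.

### 3.3 The Tensors of the Tiles

Let $50B$ be the dilation of a square $B$ by $50$ about its center. A gate $g$ is *free at level $k$* if $50B(g)$ meets at most one side of $\mathcal T_k$.

A free gate whose field meets no side is assigned to the tile containing its field. A free gate whose field meets a side $e$ is a *wall gate* of $e$, and is assigned to the receiver of $e$. We use the following notation:

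- $G_F$ is the set of gates assigned to $F$.
- $I_e$ is the set of wires from the gates of the sender of $e$ to the wall gates of $e$.
- $O_F$, the set of *ports*, consists of all other wires leaving $G_F$.

At level $0$ the single tile holds every gate, and its only port is the output. At level $h$ no gate is free.

**Lemma 3.2.** *The wires entering $G_F$ are those of $I_e$ for $e\in\mathrm{In}(F)$. Every ancestor of $I_e$ has its field in the interior of the sender of $e$. The set $G_F$ contains the gates of the children of $F$. If $e$ has subsides $e_i$ at the next level, then*

$$I_e=M_e\sqcup\bigsqcup_i I_{e_i}$$

*for a set $M_e$ of new wires. There is $m=O(\kappa\log N)$ that bounds, for every $F$, the total number of the following wires: the ports of $F$ and of its children, the sets $M_e$ of its sides, and the wires at gates of $G_F$ that belong to no child.*

We now add noise. Put

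$$\gamma=\frac{\varepsilon}{2(k_0+1)n_T}.$$

Each tile $F$ tosses one coin for $O_F$ and one for each $M_e$ with $e\in\mathrm{Out}(F)$. All coins are independent. With probability $\gamma$, a coin replaces its whole set of wires by maximally mixed qubits. This happens after the gates of $F$ and the noise of its descendants.

The noise changes $f$ by at most $\varepsilon/2$. We implement a coin as a source gate that sends one copy of a random bit to a controlled depolarizer on each affected wire. From here on we work with the noisy network. The gates of $F$ include its noise gates and those of its descendants.

Let $\rho_e$ be the state on $I_e$, and let $A_e$ be the set of ancestors of $I_e$.

**Lemma 3.3.** *The set $A_e$ consists of gates of the sender of $e$. At each level the sets $A_e$ are pairwise disjoint. With $\tau_e=\bigotimes_i\rho_{e_i}\otimes 1/2^{|M_e|}$,*

$$\gamma\,\tau_e\le\rho_e\le4^m\tau_e. \tag{2}$$

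By induction from level $h$, each $\rho_e$ is positive definite. Let $H_e$ be $\mathcal A(I_e)$ with the inner product $\langle X,Y\rangle=\mathrm{Tr}[\rho_eX^\dagger Y]$. For a tile $F$, write $H_{\rm In}$ and $H_{\rm Out}$ for the tensor products over its receiving and sending sides.

A *tensor on $F$* is a family $S$ of sesquilinear maps

$$S_P:H_{\rm Out}\times H_{\rm Out}\to H_{\rm In},$$

indexed by the Pauli strings $P$ on $O_F$ and extended linearly in $P$. We also regard $S_P$ as an operator $H_{\rm Out}\to H_{\rm Out}\otimes H_{\rm In}$, through

$$\langle X\otimes Z,S_PY\rangle=\langle Z,S_P(X,Y)\rangle .$$

The norm $\|S\|$ is the largest of these operator norms.

Let $\Phi_F$ be the Heisenberg map of the gates of $F$. The *exact tensor* of $F$ is

$$T^F_P(X,Y)=\Phi_F(P\otimes X^\dagger Y).$$

Lemma 3.3 gives

$$T^F_1(X,Y)=\langle X,Y\rangle\,1. \tag{3}$$

Next we define how tensors $S^1,\dots,S^r$ on the children of $F$ are merged. Fix a Pauli string $Q=\bigotimes_i Q_i$ on the ports of the children, and evaluate the maps $S^i_{Q_i}$ in the order of the children:

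- On a sending side that lies in $\partial F$, both arguments remain free.
- On a sending side between two children, the first argument is $1$. The second is the operator already returned by the receiver.

Call the result $S^Q$. It is a product of the operators $S^i_{Q_i}$, contracted with copies of the unit vector $1$. Hence its norm is at most $\prod_i\|S^i\|$.

Let $\mathcal N_F$ be the Heisenberg map of the gates of $F$ that belong to no child. For Pauli strings $M,M'$ on the new wires of the sending sides, expand

$$\mathcal N_F(P\otimes M^\dagger M')=\sum_{Q,R}c_{Q,R}\,Q\otimes R,\qquad |c_{Q,R}|\le1.$$

Here $R$ is a Pauli string on the new wires of the receiving sides. Define

$$\mathcal M_F(S^1,\dots,S^r)_P(X\otimes M,\,Y\otimes M')=\sum_{Q,R}c_{Q,R}\,S^Q(X,Y)\otimes R. \tag{4}$$

**Lemma 3.4.** *We have $\|T^F\|\le1$. The multilinear map $\mathcal M_F$ has norm $(2^m/\gamma)^{O(1)}$, and it sends the exact tensors of the children to $T^F$.*

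Let $F'$ be a descendant of $F$, and let $D$ be any tensor on $F'$. Write $\mathcal L_{F,F'}(D)$ for the result of merging up to $F$, with $D$ at $F'$ and exact tensors elsewhere. Set $\mathcal L_{F,F}(D)=D$.

**Lemma 3.5.** *However many levels separate $F'$ from $F$,*

$$\|\mathcal L_{F,F'}(D)\|\le(4^m/\gamma)^{k_0+1}\|D\|.$$

### 3.4 The Algorithm

For each side, the algorithm keeps a subspace $V_e\subset H_e$ with a basis whose first element is $1$. Basis elements are stored by their coefficients in the bases of the subsides and the Pauli basis of $\mathcal A(M_e)$. For each tile, it stores a tensor restricted to these subspaces.

Let $e\in\mathrm{In}(F)$. The children in the lens of $e$ send across the roof and receive across $e$. Their part of $S^Q$ is therefore a matrix

$$L_{e,Q}:\bigotimes_{e'\subset\text{roof of }e}V_{e'}\longrightarrow\bigotimes_{e_i\subset e}V_{e_i}.$$

Singular vectors and projections below refer to the stored coordinates. The threshold $\delta$ is fixed in Appendix C.

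**Algorithm 1: Estimating the objective function**

1. Construct the tilings and assign the gates. At level $h$, set $V_e=\mathbb C1$ and $S^F=1$.
2. For $k=h-1,\dots,0$, perform three steps.
   - **(a)** For each side $e$, let $U_e$ be spanned by $1$ and all left singular vectors of the matrices $L_{e,Q}$ with singular value at least $\delta$. Let $\Pi_e$ project onto $U_e$. Set $V_e=U_e\otimes\mathcal A(M_e)$, with a basis that is orthonormal in coordinates and starts with $1$.
   - **(b)** For each tile $F$, evaluate (4) on the new subspaces of its sending sides. Apply $\Pi_e\otimes\mathrm{id}$ on each receiving side. Store the result as $S^F$.
   - **(c)** For each side $e$ with sender $F$, let $K_e(X,Y)$ be the coefficient of $1$ in $S^F_1(X\otimes1,Y\otimes1)$. Apply Gram–Schmidt to the basis of $V_e$, using the Hermitian part of $K_e$ and leaving the first vector unscaled. Rewrite the tensors in the new bases.
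3. Return $\frac12+\frac12\operatorname{Re}S^{F}_{\sigma_3}$, where $F$ is the tile of level $0$.

## 4 Application: QNNs for the Binary Classification

### 4.1 TT-QNNs and QCNNs on Images

Place $n=4^r$ qubits in the state $|0\rangle$ on a $2^r\times2^r$ grid. A *layer* consists of arbitrary channels on disjoint sets of qubits, with each set inside a $2\times2$ plaquette of the current lattice.

A *planar $(L,d)$-QCNN*, with $L,d\ge1$, begins with an encoder of $L$ layers. For $j=0,\dots,r-1$, stage $j$ applies $d$ layers on the lattice of spacing $2^j$ and keeps only the sublattice of spacing $2^{j+1}$. The last qubit is measured.

Any gate may depend on the data and on the parameters, provided its matrix is given. The model therefore includes weight sharing, data re-uploading, local noise and measurement-controlled pooling.

It also includes the TT-QNN of [1], when its subtrees with $4^j$ leaves occupy the dyadic squares. Two levels of that tree form one channel on a plaquette, so $d=1$.

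**Corollary 4.1.** *The objective function of every planar $(L,d)$-QCNN can be computed to additive error $\varepsilon$ in deterministic time*

$$\big((L+d)n\big)^{O((L+d)^3)}\,\varepsilon^{-O(1)}.$$

*Proof.* Center each field at one site of its gate. Give the state preparations half-side $R=1$. With each layer, increase $R$ by twice the current spacing, counting the discards as a layer. The fields are then nested, and after a translation $N=O(L+d\sqrt n)$.

In stage $j\ge1$ we have $R=\Theta(L+d2^j)$, and a point lies in $O((R/2^j)^2)$ fields of one layer. There are three contributions to the load:

- The encoder and stage $0$ contribute $O((L+d)^3)$.
- The stages with $d2^j\le L$ contribute $O(dL^2)$ in total.
- Each remaining stage contributes $O(d^3)$, and only $O(1)$ of them have gates of a given scale.

Thus $\kappa=O((L+d)^3)$, and Theorem 3.1 applies. ∎

Constant $L$ and $d$ give Theorem 1.1.

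### 4.2 Training and Prediction

**Corollary 4.2.** *Fix $L$ and $d$. Let a classical randomized algorithm make at most $T$ runs of planar $(L,d)$-QCNNs on $n$ qubits. It may choose all gates adaptively, and it observes the output bit of each run. Its entire transcript can be sampled classically within total variation distance $\varepsilon$, in additional time $\mathrm{poly}(n,T,1/\varepsilon)$.*

*Proof.* Replace each run by a coin whose bias is computed to error $\varepsilon/T$. Couple the two processes run by run. They differ with probability at most $\varepsilon$. ∎

This covers stochastic gradient descent with the parameter-shift rule, as used in [1], and every prediction of the trained model.

## 5 Conclusions

Planar TT-QNNs and QCNNs with constant-depth local encoders, constant depth per scale and one output qubit can be simulated to inverse-polynomial additive error in polynomial time. This holds throughout their parameter space. A superpolynomial advantage requires another ingredient, such as unknown quantum input states, deeper or nonlocal encoders, or many output bits.

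The result is asymptotic. We have neither optimized the exponent nor run numerical experiments, and polynomial speed-ups are not excluded. The theorem does not cover arbitrary trees that ignore the geometry of the encoder. It also leaves three dimensions open. There the tiles meet along lines, so the number of ports in our construction is no longer logarithmic.

## Appendix A: Technical Lemmas

All polygons here have diameter $O(N)$. Suppose that the lines of two segments meet at a point $p$, at an angle of at least $\alpha$. Then $\operatorname{dist}(x,e')\ge|x-p|\sin\alpha$ for $x\in e$, so

$$J(e,e')\le C\alpha^{-1}\log N. \tag{5}$$

**Lemma A.1.** *Let $F$ have at most $k$ sides, and let $t\ge2$. Then $F$ can be cut into $(kt)^{O(1)}$ convex cells. Each has at most five sides, diameter at most $\operatorname{diam}(F)/2$, and cost at most $\operatorname{cost}(F)/t+C_{k,t}\log N$.*

*Proof.* For each ordered pair of sides $e,e'$, mark points on $e$ that divide $J(e,e')$ into $t$ equal parts. Draw a line through every mark and every corner.

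Also draw an almost horizontal and almost vertical grid across a bounding square of $F$. Its spacing is $\operatorname{diam}(F)/8$, and its slopes deviate by at most $1/100$.

Choose all directions one at a time, each at angle at least $\alpha_{k,t}>0$ from the sides of $F$ and from the earlier lines. This is possible because there are only $(kt)^{O(1)}$ lines.

The resulting cells are convex, since a line passes through every corner. The grid gives the diameter bound. If a cell has $q\ge6$ corners, cut it along a new separated direction so as to divide its corners evenly. Both parts have at most $\lceil q/2\rceil+2$ corners. After $O(q)$ cuts, all parts have at most five.

Consider two sides of a final cell. If either lies on a cut, (5) applies. Otherwise they lie in different sides $e,e'$ of $F$, and the first has no mark in its relative interior. Their integral is then at most $J(e,e')/t$. ∎

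For the next lemma, equip each side $e$ of a polygon with a rooted tree of intervals that has at most $b$ levels. The root is $e$. Each internal node has one or two children, which partition it.

For a node $I$ at depth $i\in\{0,\dots,b-1\}$, draw the graph over $I$ of

$$\frac{b-i}{10b}\,h_I(u),\qquad h_I(u)=\min\{d_e(u),\operatorname{dist}(u,\partial I)\}.$$

The root graph is the roof, since $h_e=d_e$. These graphs divide the polygon into its core and one piece for each node. That piece lies below the graph of the node. It lies above the graphs of the children, or above $I$ if the node is a leaf.

**Lemma A.2.** *If the polygon $F$ has at most $k$ sides, then the core and every piece have at most $C_k$ sides and cost at most $C_k\,b\,(\operatorname{cost}(F)+\log N)$.*

*Proof.* The functions $h_I$ are 1-Lipschitz and piecewise linear with $O_k(1)$ parts. This bounds the number of sides.

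Let $z$ lie on a side $s$ of a piece, above the point $u$ of $e$. Let $s'$ be another side of the same piece. There are three cases.

- If $s$ and $s'$ lie on the same upper or lower boundary, then $\operatorname{dist}(z,s')$ is at least the distance from $u$ to the ends of the projection of $s$.
- Suppose that they lie on opposite boundaries of the piece of $I$. These boundaries are graphs of 1-Lipschitz functions that differ by at least $h_I/(10b)$. Hence $\operatorname{dist}(z,s')\ge h_I(u)/(15b)$.
- Suppose that the piece is the core and $s'$ lies on the roof of $e'\ne e$. The function $\operatorname{dist}(\cdot,e')-\operatorname{dist}(\cdot,e)$ is 2-Lipschitz. It is at least $0.8\,d_e(u)$ at $z$ and at most $0$ on $s'$. Hence $\operatorname{dist}(z,s')\ge0.4\,d_e(u)$.

In every case,

$$J(s,s')\le Cb\int_e\frac{du}{1+d_e(u)}+Cb\log N.$$

The integral is at most $Ck\operatorname{cost}(F)$. ∎

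## Appendix B: The Proof of Lemma 3.1

Let $k_0\ge4$ bound the number of sides that Lemma A.2 produces from a pentagon. Given $\mathcal T_k$, perform three steps, with a constant $t$ to be chosen below.

1. Divide each tile into its core and its lower and upper lenses. This is Lemma A.2 with $b=2$ and a two-node path on each side.
2. Divide each of these regions into cells by Lemma A.1.
3. On each side of each cell, mark all corners of other cells that lie on it. Apply Lemma A.2 to the cell, using balanced binary trees whose leaves are the intervals between consecutive marks.

Let $\mathcal T_{k+1}$ consist of the resulting cores and pieces.

Each drawn graph separates exactly two pieces. Each leaf interval not on the outer boundary is a leaf interval of exactly two cells. Hence the new tiling is side-to-side. Its tiles have at most $k_0$ sides, and $k_0$ does not depend on $t$.

The marks on a cell come from its own tile and from at most $k_0$ neighboring tiles. There are therefore $t^{O(1)}$ marks, and step 3 has $b=O(\log t)$. Each tile has $t^{O(1)}$ children. Properties 3 and 4 follow from the construction. Diameters halve at every level, which gives property 2.

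Let $c_k$ be the largest cost at level $k$. The two lemmas give

$$c_{k+1}\le \frac{C\log t}{t}\,c_k+C_t\log N,$$

where $C$ is independent of $t$. Fix $t$ so that the first coefficient is at most $1/2$. Since $c_0=O(\log N)$, we obtain $c_k=O(\log N)$ for all $k$.

Rational marks and directions suffice, because the integrals need only be divided evenly up to a factor of two. Bit lengths grow by a constant factor per level, so they remain $N^{O(1)}$. ∎

## Appendix C: The Proof of Theorem 3.1

We first derive the theorem from Lemmas 3.2–3.5, and then prove these lemmas.

*Proof of Theorem 3.1.* Let $\Gamma=(2^m/\gamma)^{C}$, with $C$ large enough for the finitely many estimates below. Set

$$\eta=\frac{\varepsilon}{4n_T\Gamma^2},\qquad\delta=\eta^2.$$

We prove three statements by induction from level $h$ to level $0$.

- **(I1)** $\dim V_e\le\Gamma/\delta^2$.
- **(I2)** The Gram matrix in $H_e$ of the stored basis of $V_e$ has spectrum in $[1/2,2]$.
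- **(I3)** The stored tensor of $F$ is the restriction of a tensor $S^F$ on the full spaces with $\|S^F-T^F\|\le\eta$.

They hold exactly at level $h$. Assume that they hold at all finer levels. By (I2), (I3) and Lemma 3.4, the stored tensors of the children have norm at most $C$ in coordinates.

**Dimension.** Let $e\in\mathrm{In}(F)$. The children in the lower lens of $e$ receive on the entire boundary of that lower lens. Their part of $S^Q$ is therefore a single vector

$$\beta\in V_{\rm bottom}\otimes V_{\rm middle}.$$

The children in the upper lens send on the entire boundary of that upper lens, and all these sides are interior to $F$. Their part is therefore a single linear functional

$$\omega:V_{\rm middle}\otimes V_{\rm roof}\to\mathbb C.$$

Here the three spaces are the products of the stored subspaces along $e$, along the curve between the two lenses, and along the roof.

Both $\beta$ and $\omega$ are products of at most $k_1$ bounded operators, so their Euclidean norms are at most $C$. The matrix $L_{e,Q}$ is their contraction over $V_{\rm middle}$. Its Frobenius norm therefore satisfies

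$$\|L_{e,Q}\|_{\rm Frob}\le\|\beta\|\,\|\omega\|\le C.$$

At most $C/\delta^2$ of its singular values reach $\delta$. There are at most $4^m$ choices of $Q$, and $\dim\mathcal A(M_e)\le4^m$. This proves (I1). The argument uses only the boundedness of the children's tensors, so $\delta$ may be much smaller than their error $\eta$.

**Local error.** The operator $S^Q$ is obtained by first applying all children outside the receiving lenses, and then applying $\bigotimes_{e\in\mathrm{In}(F)}L_{e,Q}$. Since $\|(1-\Pi_e)L_{e,Q}\|\le\delta$, the projections change $S^Q$ by at most $C\delta$ in coordinates.

By (4), (2) and (I2), they change the merged tensor by at most $\Gamma\delta$ in the true norm, on the new subspaces. Extend this change by zero on the orthogonal complements in $H_{\rm Out}$, and call it $R^F$. Define

$$S^F=\mathcal M_F(S^{F_1},\dots,S^{F_r})+R^F,\qquad\|R^F\|\le\Gamma\delta.$$

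This tensor extends the stored one.

**Accumulated error.** Put $D^F=S^F-T^F$. Multilinearity gives

$$D^F=\sum_i\mathcal L_{F,F_i}(D^{F_i})+E^F.$$

Here $E^F$ is the sum of $R^F$ and the terms that contain at least two child errors. Thus $\|E^F\|\le\Gamma\delta+\Gamma\eta^2=2\Gamma\eta^2$.

Unrolling the recursion gives $D^F=\sum_{F'}\mathcal L_{F,F'}(E^{F'})$, summed over $F$ and its descendants. By Lemma 3.5,

$$\|D^F\|\le 2n_T\Gamma^2\eta^2\le\eta.$$

This proves (I3).

**Change of basis.** Before step (c), the coordinate norms and the true norms are equivalent up to $(2^m/\gamma)^{O(1)}$, by (2). The functional that extracts the coefficient of $1$ therefore has norm at most $\Gamma$. Equation (3) and (I3) give

$$|K_e(X,Y)-\langle X,Y\rangle|\le\Gamma\eta\|X\|\|Y\|\le\tfrac14\|X\|\|Y\|.$$

After step (c), the true Gram matrix has spectrum in $[3/5,5/3]$. This proves (I2).

**Output and running time.** At level $0$, $T^F_{\sigma_3}$ is the expectation of $\sigma_3$ in the noisy network. The total error is at most $\eta/2+\varepsilon/2\le\varepsilon$.

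Each merge involves a constant number of indices of dimension at most $\Gamma/\delta^2$, and a channel on $O(m)$ qubits. The total time is

$$N^{O(1)}(\Gamma/\delta)^{O(1)}=(N^\kappa/\varepsilon)^{O(1)}.$$

Inverse-polynomial numerical precision suffices. All changes of basis have polynomial condition number, and the singular subspaces need only capture $L_{e,Q}$ to error $O(\delta)$. The subspaces are defined by their stored coefficients, and rounding errors in the tensors are absorbed in $R^F$. ∎

*Proof of Lemma 3.2.* Dilation preserves inclusion of squares, so ancestors of free gates are free. A predecessor of a gate interior to a tile is interior to the same tile. A predecessor of a wall gate of $e$ is either a wall gate of $e$ or interior to one of the two tiles at $e$. This proves the first two assertions.

Sides are unions of subsides. Hence a gate that is free at level $k+1$ is free at level $k$, and it is assigned to the parent of its tile. It follows that $I_{e_i}\subset I_e$.

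Every remaining gate of $G_F$ is non-free at level $k+1$. So is the target of each wire in $M_e$ and of each port other than the output. All these gates have fields that meet $F$. It therefore suffices to bound, for a child $F'$, the total degree of the non-free gates whose fields meet $F'$.

For such a gate $g$, the connected set $50B(g)$ meets some side $e$ of $F'$. It must also meet a second side of $F'$ or of the tile across $e$. Otherwise it would stay inside these two tiles and meet only $e$. So we need only count, for $O(1)$ pairs $e,e'$ of sides of a common tile, the gates whose dilated fields meet both.

Fix a scale $j$, and divide $e$ into $\lceil|e|/2^j\rceil$ equal segments. Every field of scale $j$ contains a point of $2^j\mathbb Z^2$. Hence the gates of this scale whose dilated fields meet one segment have total degree $O(\kappa)$.

A relevant segment lies entirely within distance $C2^j$ of $e'$. The number of relevant segments is therefore at most

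$$1+2^{1-j}\,\big|\{x\in e:\operatorname{dist}(x,e')\le C2^j\}\big|.$$

Summing over $0\le j\le\log_2N$ gives $O(\log N+J(e,e'))$. This is $O(\log N)$ by Lemma 3.1. ∎

*Proof of Lemma 3.3.* Let $F$ be the sender of $e$. Noise from a proper ancestor tile of $F$ acts only on the output and on wires that enter non-free gates. Together with Lemma 3.2, this shows that $A_e$ consists of gates of $F$.

Let $g$ be a wall gate of $e$ whose field has side $s$, and choose $(u_0,0)\in B(g)\cap e$. Since $g$ is free, $d_e(u_0)>17s$. Every point $(u,y)\in B(g)$ then has $|y|\le\sqrt2s$ and $d_e(u)>15s$. So $B(g)\cap F$ lies in the lens of $e$ and avoids its roof.

Every original gate of $A_e$ has its field inside such a set $B(g)\cap F$. A coin in $A_e$ is either the coin of $M_e$, or a coin of a proper descendant of $F$ that meets such a set. By property 4 of Lemma 3.1, that descendant lies in the lens of $e$. Hence different sides of $F$ share neither gates nor coins. Different senders have disjoint sets of gates, so all the $A_e$ at one level are disjoint.

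In particular, the marginal of $\rho_e$ on $\bigsqcup_iI_{e_i}$ is $\bigotimes_i\rho_{e_i}$. The upper bound in (2) is (1). The lower bound follows by conditioning on the coin of $M_e$. ∎

*Proof of Lemma 3.4.* For $X,Y\in H_{\rm Out}$ and $Z\in H_{\rm In}$,

$$\langle X\otimes Z,T^F_PY\rangle=\langle0|\hat Z^\dagger\hat X^\dagger\hat P\hat Y|0\rangle.$$

By Lemma 3.3, the maps $Y\mapsto\hat Y|0\rangle$ and $X\otimes Z\mapsto\hat X\hat Z|0\rangle$ are isometries. Since $\hat P$ is unitary, $\|T^F\|\le1$.

The channel of $F$ applies its children in reverse order and then its remaining gates. For exact tensors, (4) is the corresponding composition of Heisenberg maps.

In the inner products defined by the $\tau_e$, formula (4) is a sum of $2^{O(m)}$ operators of norm at most $\prod_i\|S^i\|$. Passing to the $\rho_e$ on at most $k_0$ sides costs a factor $(2^m/\gamma)^{O(1)}$, by (2). ∎

*Proof of Lemma 3.5.* Assume $F'\neq F$, and call the tiles at the level of $F'$ *small*. Let $\mathcal U$ consist of the small tiles that lie in $F$ or come later in the order. Senders come later than receivers, so the gates of $\mathcal U$ are closed under taking ancestors.

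The wires leaving $\mathcal U$ include all its ports. They also include the wires $I_e$ of the small sides contained in sending sides of $F$. Call these *outer* wires.

Call a gate *late* if it is an ancestor of an outgoing wire of $F$ and is not a gate of $\mathcal U$. Late gates take their inputs from ports of $\mathcal U$ and from one another. Let $U$ be their joint dilation.

Let $\mathcal S$ consist of $F'$ and the tiles of $\mathcal U$ that share a side with it. Then $|\mathcal S|\le k_0+1$. For an operator $W$ on the outgoing wires of $F$, expand

$$U^\dagger WU=\sum_QQ\otimes W_Q$$

over the Pauli strings $Q$ on the ports of $\mathcal S$. Let $\hat W_Q$ be the pullback of $W_Q$ through $\mathcal U$.

**Step 1: the coefficients are bounded.** By the orthonormality of Pauli strings, $\sum_Q\|\hat W_Q|0\rangle\|^2$ is the expectation of $W^\dagger W$ when all ports of $\mathcal S$ are replaced by maximally mixed qubits. In the noisy network, the coins do this with probability $\gamma^{|\mathcal S|}$. Hence

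$$\sum_Q\big\|\widehat{(PY)}_Q|0\rangle\big\|^2\le\gamma^{-|\mathcal S|}\|Y\|^2. \tag{6}$$

For $X\in H_{\rm Out}$, the operator $\hat X_Q$ acts only on ancillas of $F$. For $Z\in H_{\rm In}$, the operator $\hat Z$ acts on none of them. Tensoring the same comparison with $H_{\rm In}$ gives

$$\sum_Q\Big\|\sum_j\hat X_{j,Q}\hat Z_j|0\rangle\Big\|^2\le\gamma^{-|\mathcal S|}\Big\|\sum_jX_j\otimes Z_j\Big\|^2. \tag{7}$$

**Step 2: a formula for the propagated tensor.** Embed each $H_e$ in the ancilla space of $A_e$ by $X\mapsto\hat X|0\rangle$. Then $D_R$ defines an operator $\hat D_R$ on the ancillas of the sets $A_e$, for $e$ a side of $F'$. This operator projects the receiving sides onto $|0\rangle$, projects the sending sides onto the embedded spaces, and applies $D_R$. Its norm is at most $\|D\|$.

Factor a Pauli string on the ports of $\mathcal S$ as $R_-\otimes R\otimes R_+$. The three factors belong to the tiles that receive from $F'$, to $F'$ itself, and to the tiles that send to $F'$. Put

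$$\mathfrak D(R_-\otimes R\otimes R_+)=\hat R_+\hat D_R\hat R_-,$$

and extend linearly. We claim that

$$\langle X\otimes Z,\mathcal L_{F,F'}(D)_PY\rangle=\sum_{Q,Q'}\langle0|\hat Z^\dagger\hat X_Q^\dagger\,\mathfrak D(Q^\dagger Q')\,\widehat{(PY)}_{Q'}|0\rangle. \tag{8}$$

By linearity, it suffices to take $X=x\otimes X'$ and $Y=y\otimes Y'$, with $x,y$ on the outer wires of $F'$. We may also take each $D_R$ of the form $D_R(v,w)=\langle v,a\rangle\langle b,w\rangle z$.

Unfold the merges (4) on the left side of (8). They pull $X^\dagger PY$ back through the late gates and then through the small tiles in order. At $F'$, the map $D$ is used in place of the Heisenberg map. Its first argument is $x\otimes1$. Its second is $y$ tensored with the operator that has arrived on the other sending sides of $F'$.

Fix $Q,Q'$, and write $Q^\dagger Q'=R_-\otimes R\otimes R_+$ up to a phase common to both sides. Expand $\hat R_-=\sum_j\hat w_jr_j$. Here the $w_j$ form a basis of the operators on those other sending sides, and the $r_j$ do not act on the ancillas of $F'$. The contribution to the left side is

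$$\sum_j\langle x\otimes1,a\rangle\,\langle b,y\otimes w_j\rangle\,\langle0|\hat Z^\dagger(\hat X'_Q)^\dagger\,\widehat{(PY')}_{Q'}\,\hat R_+\,r_j\,\hat z|0\rangle. \tag{9}$$

Now consider the right side. The operators $X'_Q$ and $(PY')_{Q'}$ involve no port of $F'$ or of its neighbors. By Lemma 3.3, their pullbacks and the $r_j$ act trivially on $A_e$ for every side $e$ of $F'$. They therefore commute with $\hat D_R$.

The pullbacks of $X'_Q$ and $(PY')_{Q'}$ also commute with $\hat R_\pm$, because they come from different wires leaving $\mathcal U$. Moreover,

$$\hat D_R\hat R_-\hat y|0\rangle=\sum_j\langle b,y\otimes w_j\rangle\,\hat a\,\hat z\,r_j|0\rangle.$$

The only remaining operator on the ancillas of $F'$ is $\hat x^\dagger\hat a$, whose expectation is $\langle x\otimes1,a\rangle$. So the contribution to the right side is also (9). This proves (8).

**Step 3: conclusion.** There are at most $4^{m|\mathcal S|}$ strings $Q$, and $\|\mathfrak D(Q^\dagger Q')\|\le\|D\|$. Apply Cauchy–Schwarz to both sums in (8), and use (6) and (7). This gives

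$$\|\mathcal L_{F,F'}(D)\|\le(4^m/\gamma)^{|\mathcal S|}\|D\|\le(4^m/\gamma)^{k_0+1}\|D\|.\qquad∎$$
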